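\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Ed{\mathcal E}
\def\M{\mathcal M}
\def\Proof{\noindent\textbf{Proof.} }

\title{The bias of the ML estimate in a directed weighted graph model with beta-distributed edge-weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In the random graph model of Bolla, Elbanna and Mala, the weight of the $i\to j$ edge is beta-distributed with parameters $a_i$ and $b_j$. We prove that on $n\ge3$ vertices, whatever the parameters are, the expectation of the ML estimate exceeds each of them by a factor greater than $(n-1)/(n-2)$. This constant is the best possible for every $n\ge4$. It follows that the estimate is inadmissible in each coordinate. We also determine exactly which of its moments are finite. The bias bound extends to other graphs and to hypergraphs; for an ordinary beta or Dirichlet sample of size $m$, it gives the factor $m/(m-1)$.

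\medskip\noindent
\textbf{Keywords}: exponential family, ML estimation, finite-sample bias, digamma function, convex order

\noindent
\textit{MSC2020}: 62F10, 62C15, 60E15.

\section{Introduction}

Many random graph models with one or two parameters per vertex are exponential families. With respect to a suitable measure, their likelihood is
$$
 L_\theta=\exp\{\langle\theta,t\rangle-Z(\theta)\},\qquad\theta\in\Theta,
$$
where the sufficient statistic $t$ consists of generalized vertex-degrees. ML estimation in them rests on the following fact.

\begin{proposition}[see Theorem 3.6 of \cite{Brown}]\label{ef}
If the family is minimal and its natural parameter space $\Theta$ is open, then $\nabla Z$ is a homeomorphism of $\Theta$ onto the interior $\M$ of the convex hull of the support of $t$. For $t\in\M$, the ML estimate is $\hat\theta=(\nabla Z)^{-1}(t)$.
\end{proposition}

Bolla, Elbanna and Mala \cite{BEM} introduced such a model for directed graphs with weights in $(0,1)$. The weights are independent, and
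\begin{equation}\label{bem}
 w_{ij}\sim\mathrm{Beta}(a_i,b_j),\qquad 1\le i\ne j\le n.
\end{equation}
They studied the existence of $\hat\theta=(\hat a,\hat b)$ and gave a convergent iteration to compute it. We ask whether this estimate errs in a definite direction, and by how much. The answer is that for every $n\ge4$ and all $i,j$,
\begin{equation}\label{answer}
 \inf_{a,b}\frac{\E\hat a_i}{a_i}=\inf_{a,b}\frac{\E\hat b_j}{b_j}=\frac{n-1}{n-2},
\end{equation}
where the infima run over all positive parameters and are not attained. For $n=3$, all the expectations are infinite.

For related graph models, consistency and asymptotic normality are known as $n\to\infty$, under restrictions on the range of the parameters, see \cite{CDS,HW,YLZ}. These results do not give the sign of the bias for a fixed $n$. The closest finite-sample results concern i.i.d.\ gamma samples. Berman \cite{Berman} proved that the ML estimates are positively biased there, and an estimate of the shape with smaller bias and variance is given in \cite{ZP}. In that case the ML equations reduce to a single equation in one unknown. For i.i.d.\ beta and Dirichlet samples the equations are coupled, and the bias has been studied by asymptotic expansion and simulation, see \cite{Cordeiro,CV,GK}. We know of no earlier proof that it is always positive. Our bound covers these cases too.

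Section~\ref{model} places (\ref{bem}) in a more general setting and shows that $\hat\theta$ is a convex function of $t$. Section~\ref{bias} proves the lower bound for the bias. In Section~\ref{moments} we find the finite moments and complete the proof of (\ref{answer}), and Section~\ref{appl} gives some consequences. Appendix A treats the digamma function, Appendix B proves the comparison of distributions behind the bias bound, and Appendix C proves the theorem on moments.

\section{The ML estimate as a function of the sufficient statistic}\label{model}

Let $V$ be a finite set, and $\Ed$ a finite family of subsets of $V$, called edges. Each edge has at least two elements, and repeated edges are allowed. Let $d_v$ be the number of edges containing $v$, and $d=\max_vd_v$. We assume throughout that \textit{the bipartite incidence graph between $V$ and $\Ed$ is connected and contains a cycle}. In particular, $d\ge2$.

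For $\theta\in(0,\infty)^V$, we observe independent vectors
$$
 (w_{v,e})_{v\in e}\sim\mathrm{Dirichlet}\big((\theta_v)_{v\in e}\big),\qquad e\in\Ed.
$$
To obtain (\ref{bem}), take a vertex for each $a_i$ and each $b_j$, and for $i\ne j$ join these two by an edge carrying $(w_{ij},1-w_{ij})$. Call this graph $G_n$. It has $d=n-1$, and it satisfies our assumption when $n\ge3$. To obtain an i.i.d.\ beta or Dirichlet sample of size $m\ge2$, let $\Ed$ consist of $m$ copies of $V$; then $d=m$.

Write $x(e)=\sum_{u\in e}x_u$, and let $\psi=\Gamma'/\Gamma$. The sufficient statistic and the mapping $F=\nabla Z$ have coordinates
$$
 t_v=\sum_{e\ni v}\ln w_{v,e},\qquad
 F_v(x)=\sum_{e\ni v}\big[\psi(x_v)-\psi(x(e))\big].
$$
The ML equation is $F(\hat\theta)=t$.

We first check that $t\in\M$ with probability 1. Suppose that the differential of $\sum_vc_vt_v$ vanishes at $w$ for some $c\ne0$. Then $c_u/w_{u,e}$ is the same for all $u\in e$. By connectedness no $c_u$ is zero, so the ratios $w_{u,e}/w_{u',e}=c_u/c_{u'}$ have product 1 along a cycle. This has probability 0. At every other $w$, the mapping $w\mapsto t$ is a submersion, so $t$ is an interior point of its range. Hence the family is minimal and $t\in\M$ almost surely. For $G_n$, this is Theorem 1 of \cite{BEM}. The condition $n\ge3$ is needed there, since the likelihood is unbounded for $n=2$.

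Inequalities between vectors are meant coordinate-wise. Part (i) below is close to the monotonicity argument of \cite{BEM}.

\begin{proposition}\label{convex}
(i) If $F(x)\le F(x')$, then $x\le x'$.

(ii) For each $v$, both $\psi(\hat\theta_v)$ and $\hat\theta_v$ are nondecreasing convex functions of $t\in\M$.
\end{proposition}

\Proof
In the coordinates $\eta_v=\psi(x_v)$, which range over $\R^V$, the mapping $F$ becomes
$$
 \tilde F_v(\eta)=\sum_{e\ni v}[\eta_v-Q_e(\eta)],\qquad
 Q_e(\eta)=\psi\Big(\sum_{u\in e}\psi^{-1}(\eta_u)\Big).
$$
Suppose that $c=\max_u(\eta_u-\eta'_u)$ is positive and attained at $v$. By Lemma~\ref{Q} of Appendix A, $Q_e(\eta)\le Q_e(\eta'+c\mathbf1)<Q_e(\eta')+c$. Thus $\tilde F_v(\eta)>\tilde F_v(\eta')$, which proves (i).

By the same lemma, each $\tilde F_v$ is concave. If $\tilde F(\eta)=t$, $\tilde F(\eta')=t'$ and $0\le\lambda\le1$, then
$$
 \tilde F(\lambda\eta+(1-\lambda)\eta')\ge\lambda t+(1-\lambda)t'.
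$$
The right side lies in $\M$, so (i) gives $\tilde F^{-1}(\lambda t+(1-\lambda)t')\le\lambda\eta+(1-\lambda)\eta'$. This is the convexity of $\psi(\hat\theta_v)$. That of $\hat\theta_v$ follows, since $\psi^{-1}$ is increasing and convex. $\square$

\section{Lower bound for the bias}\label{bias}

Since $\E t=F(\theta)$, Jensen's inequality already yields $\E\hat\theta_v\ge\theta_v$. To get the right constant, we apply it conditionally, given certain unobserved variables. By $\mathrm{Gamma}(a)$ we mean the gamma distribution with shape $a$ and scale 1. The next statement is proved in Appendix B.

\begin{proposition}\label{compare}
Let $X_1,\dots,X_m$ be i.i.d.\ $\mathrm{Gamma}(a)$, where $m\ge1$, and let $\zeta=\frac1m\sum_j\ln X_j$. Let $\sigma>0$ satisfy $\sigma\ge(m-1)/m$. Given $\zeta$, put $\alpha=\psi^{-1}(\zeta-\ln\sigma)$ and let $Y\sim\mathrm{Gamma}(\alpha)$. Then
\begin{align}
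 \E[X_1\mid\zeta]&<\sigma\alpha,\label{c1}\\
 \E[\ln(X_1+y)\mid\zeta]&\le\E[\ln(\sigma Y+y)\mid\zeta]\qquad\text{for all }y>0.\label{c2}
\end{align}
\end{proposition}

\begin{theorem}\label{main}
For every $\theta\in(0,\infty)^V$ and every $v\in V$,
$$
 \E\hat\theta_v>\frac d{d-1}\,\theta_v
 \qquad\text{and}\qquad
 \E\psi(\hat\theta_v)\ge\psi(\theta_v)+\ln\frac d{d-1},
$$
where the expectations may be $+\infty$.
\end{theorem}

\Proof
Realize the data as $w_{v,e}=X_{v,e}/\sum_{u\in e}X_{u,e}$, with independent $X_{v,e}\sim\mathrm{Gamma}(\theta_v)$. Put
$$
 \sigma=\frac{d-1}d,\qquad
 \zeta_v=\frac1{d_v}\sum_{e\ni v}\ln X_{v,e},\qquad
 \alpha_v=\psi^{-1}(\zeta_v-\ln\sigma).
$$
Then
\begin{equation}\label{tv}
 t_v=\sum_{e\ni v}\Big[\zeta_v-\ln\sum_{u\in e}X_{u,e}\Big].
\end{equation}

Given $\zeta=(\zeta_v)_{v\in V}$, the variables that belong to different vertices are still independent. Also $\sigma\ge(d_u-1)/d_u$ for every $u$. Take $Y_u\sim\mathrm{Gamma}(\alpha_u)$, conditionally independent of each other and of the $X$'s. On a fixed edge $e$, replace the $X_{u,e}$ by $\sigma Y_u$ one at a time, using (\ref{c2}) with $y$ equal to the sum of the other terms. As $\sum_{u\in e}Y_u\sim\mathrm{Gamma}(\alpha(e))$, we obtain
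$$
 \E\Big[\ln\sum_{u\in e}X_{u,e}\,\Big|\,\zeta\Big]
 \le\E\Big[\ln\sum_{u\in e}\sigma Y_u\,\Big|\,\zeta\Big]
 =\ln\sigma+\psi(\alpha(e)).
$$
Together with (\ref{tv}) and $\zeta_v-\ln\sigma=\psi(\alpha_v)$, this says that
$$
 \E[t\mid\zeta]\ge F(\alpha).
$$

The left side belongs to the convex set $\M$. A convex function on $\M$ has an affine minorant and $t$ is integrable, so the conditional Jensen inequality applies. By Proposition~\ref{convex} and (\ref{c1}),
$$
 \E[\hat\theta_v\mid\zeta]\ge\alpha_v>\frac1\sigma\E[X_{v,e}\mid\zeta],
 \qquad
 \E[\psi(\hat\theta_v)\mid\zeta]\ge\psi(\alpha_v)=\zeta_v-\ln\sigma,
$$
where $e$ is any edge containing $v$. Now take expectations, using $\E X_{v,e}=\theta_v$ and $\E\zeta_v=\psi(\theta_v)$. $\square$

\section{Moments of the estimate and sharpness of the bound}\label{moments}

In this section every edge has two elements. For $\emptyset\ne S\subseteq V$, let $\rho(S)$ be the cycle rank of the subgraph induced by $S$: its number of edges, minus $|S|$, plus its number of components. Define
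$$
 \kappa(S)=\frac{\rho(S)}2+\sum_{\substack{e=\{u,u'\}\in\Ed\\u\in S,\ u'\notin S}}\theta_{u'},
 \qquad\kappa_v=\min_{S\ni v}\kappa(S).
$$
By our standing assumption, $\kappa(S)>0$. Since $\kappa$ is additive over components, the minimum is attained at a connected set.

\begin{theorem}\label{mom}
For $r>0$, we have $\E\hat\theta_v^{\,r}<\infty$ if and only if $r<\kappa_v$.
\end{theorem}

The finiteness comes from a slightly stronger statement, which we also need for (\ref{answer}). Let $\mathcal A_M$ be the random set of those $x\in(0,\infty)^V$ for which
$$
 D_e(x):=\sum_{u\in e}x_u\ln\frac{x_u}{x(e)\,w_{u,e}}\le M
 \qquad\text{for all }e\in\Ed.
$$
Each $D_e(x)$ is $x(e)$ times a Kullback--Leibler divergence, so it is nonnegative. Put $\delta(x)=\ln x-\psi(x)\in(0,1/x)$. Multiplying the $v$th ML equation by $\hat\theta_v$ and summing, we get
$$
 \sum_eD_e(\hat\theta)=\sum_e\sum_{u\in e}\hat\theta_u\big[\delta(\hat\theta_u)-\delta(\hat\theta(e))\big]\le2|\Ed|.
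$$
Therefore
\begin{equation}\label{inA}
 \hat\theta\in\mathcal A_{2|\Ed|}.
\end{equation}

\begin{proposition}\label{env}
For every $M>0$ and $0<r<\kappa_v$, the variable $\sup\{x_v:x\in\mathcal A_M\}$ has a finite $r$th moment.
\end{proposition}

Proposition~\ref{env} and Theorem~\ref{mom} are proved in Appendix C.

\begin{theorem}\label{sharp}
In the model (\ref{bem}), the equalities (\ref{answer}) hold for every $n\ge4$. For $n=3$, we have $\E\hat a_i=\E\hat b_j=\infty$ for all parameters.
\end{theorem}

\Proof
The graph $G_3$ is a 6-cycle, so $\kappa_v\le\kappa(V)=\frac12$, and Theorem~\ref{mom} settles the case $n=3$.

Let $n\ge4$ and $d=n-1$. Theorem~\ref{main} gives the lower bound. The substitution $w_{ij}\mapsto1-w_{ji}$ interchanges $a$ and $b$, so it suffices to treat $\hat a_1$. Set all parameters except $a_1$ equal to 2, and let $a_1\to0$.

Deleting the vertex of $a_1$ from $G_n$ leaves a connected graph $G'$ of cycle rank $(n-1)(n-3)\ge3$. Thus $\kappa(S)\ge\frac32$ for every $S$ in $G'$. By (\ref{inA}), the restriction of $\hat\theta$ to $G'$ lies in the set $\mathcal A_{2n(n-1)}$ of $G'$. Proposition~\ref{env} therefore provides an integrable variable $\Lambda$, depending only on the rows $2,\dots,n$ of $(w_{ij})$, such that $\sum_{j\ne1}\hat b_j\le\Lambda$. The distribution of $\Lambda$ does not involve $a_1$.

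Realize the first row as $w_{1j}=U_j^{1/a_1}\tilde U_j^{1/(a_1+1)}$, with independent uniform variables on $(0,1)$. Then
$$
 -a_1\sum_{j\ne1}\ln w_{1j}\ge Y:=-\sum_{j\ne1}\ln U_j,
$$
where $Y\sim\mathrm{Gamma}(d)$ is independent of $\Lambda$. For $a,b>0$,
$$
 \psi(a+b)-\psi(a)\le\frac1a+b\,\psi'(a+1)\le\frac1a+b\min\Big\{\frac1a,2\Big\}.
$$
Hence the ML equation of $a_1$ implies
$$
 Y\le\frac{a_1d}{\hat a_1}+a_1\Lambda\min\Big\{\frac1{\hat a_1},2\Big\}.
$$
The first term of the minimum gives $\hat a_1/a_1\le(d+\Lambda)/Y$, an integrable bound free of $a_1$. The second gives $\limsup_{a_1\to0}\hat a_1/a_1\le d/Y$. By the reverse Fatou lemma,
$$
 \limsup_{a_1\to0}\frac{\E\hat a_1}{a_1}\le\E\frac dY=\frac d{d-1}=\frac{n-1}{n-2}.\qquad\square
$$

\section{Applications}\label{appl}

First we improve the estimate. Let $\sigma=(d-1)/d$, and suppose that $\E\hat\theta_v^2<\infty$. Theorem~\ref{main} gives $0<\sigma\E\hat\theta_v-\theta_v<\sigma(\E\hat\theta_v-\theta_v)$. Squaring and adding the variance, we get
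$$
 \E(\sigma\hat\theta_v-\theta_v)^2<\sigma^2\,\E(\hat\theta_v-\theta_v)^2.
$$
If $\E\hat\theta_v^2=\infty$, then both sides are infinite.

The graph $G_n$ is connected and vertex-transitive, so its edge-connectivity equals its degree $n-1$ (Lemma 3.3.3 of \cite{GR}). Its cycle rank is $n^2-3n+1$. Thus
\begin{equation}\label{kap}
 \min\Big\{(n-1)\min_u\theta_u,\ \frac{n^2-3n+1}2\Big\}\le\kappa_v\le\frac{n^2-3n+1}2.
\end{equation}
For $n\ge4$, the mean squared error is therefore finite at least when all parameters are $\ge1$. So each $\hat a_i$ and $\hat b_j$ is inadmissible under squared error loss, being dominated by its multiple by $(n-2)/(n-1)$. By Theorem~\ref{sharp}, this is the smallest constant multiplier that never makes the bias negative.

Next, consider the migration network of \cite{BEM}, where $n=34$. Under the model, each of the 68 estimates has a relative bias above $1/32$. If the values in Table 1 of \cite{BEM} are taken as the true parameters, then (\ref{kap}) gives $\kappa_v>5$, so all fifth moments are finite. The $a_i$'s there sum to less than 11, so one-element sets $S$ show that no $\hat b_j$ has a finite eleventh moment.

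Finally, for an i.i.d.\ beta or Dirichlet sample of size $m\ge2$, the relative bias of every ML estimate exceeds $1/(m-1)$. For $m=10,20,40$, this is about 11.1, 5.3 and 2.6 percent. For comparison, the simulations of \cite{GK} give 15.1, 6.8 and 3.2 percent for one coordinate of the Dirichlet distribution with parameters 0.6, 0.3, 0.1. We do not claim that the constant is optimal for i.i.d.\ samples.

\section*{Appendix}

\subsection*{A. Convexity properties of the digamma function}

We use the standard facts that $\psi$ is an increasing concave bijection of $(0,\infty)$ onto $\R$, that $\psi(x+1)=\psi(x)+1/x$, and that $\delta(x)=\ln x-\psi(x)$ satisfies
\begin{equation}\label{delta}
 0<\delta(x)<\frac1x,\qquad-\delta'(x)>\frac1{2x^2}.
\end{equation}
In particular, $\delta$ is a decreasing bijection of $(0,\infty)$ onto itself. The first lemma is known (see \cite{Alzer}), and we include a short proof.

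\begin{lemma}\label{omega}
The function $x\psi'(x)$ is strictly decreasing, and $\omega(x)=-x\psi''(x)/\psi'(x)$ is positive and nonincreasing.
\end{lemma}

\Proof
We have $x\psi'(x)=\int_0^\infty e^{-u}K(u/x)\,du$, where $K(u)=u/(1-e^{-u})$. The function $uK'(u)/K(u)=1-u/(e^u-1)$ is positive and increasing. Its positivity gives the first claim. Its monotonicity shows that $K(ue^{-y})$ is log-convex in $y$, and hence so is the mixture $e^y\psi'(e^y)$. The logarithmic derivative of the latter is $1-\omega(e^y)$. Finally, $\omega>0$ because $\psi''<0$. $\square$

\begin{lemma}\label{Q}
For $k\ge2$, the function $Q(\eta)=\psi\big(\sum_{i=1}^k\psi^{-1}(\eta_i)\big)$ is increasing and convex on $\R^k$, and $Q(\eta+c\mathbf1)<Q(\eta)+c$ for $c>0$.
\end{lemma}

\Proof
Put $x_i=\psi^{-1}(\eta_i)$ and $s=\sum_ix_i$. By Lemma~\ref{omega}, $0<\partial_iQ=\psi'(s)/\psi'(x_i)<x_i/s$. So the partial derivatives sum to less than 1, as also follows from Lemma 2 of \cite{BEM}. With $L_i=\ell_i/\psi'(x_i)$, the second derivative of $Q$ in the direction $\ell$ is
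$$
 \psi'(s)\Big[\sum_i\omega(x_i)\frac{L_i^2}{x_i}-\omega(s)\frac{(\sum_iL_i)^2}s\Big].
$$
This is nonnegative by $\omega(x_i)\ge\omega(s)>0$ and the Cauchy--Schwarz inequality. $\square$

\subsection*{B. Gamma variables conditioned on their product}

Let $h_1(x)=\exp(-e^x)$, and let $h_m$ be its $m$-fold convolution power. For $m\ge2$,
$$
 h_m(x)=\int_{\R^{m-1}}\exp\Big(-e^{x/m}\sum_{j=1}^me^{u_j}\Big)\,du_1\cdots du_{m-1},
 \qquad u_m=-\sum_{j<m}u_j.
$$
Here $\sum_je^{u_j}$ is at least $m$ and grows exponentially in $|u|$. So $h_m$ is finite, positive and real analytic, and $\ln h_m(x)/x\to-\infty$ as $x\to\infty$.

The first step of the next proof is a special case of Bondesson's theorem that hyperbolic complete monotonicity is preserved by products of independent variables, see Chapter 5 of \cite{Bondesson}.

\begin{lemma}\label{hcm}
Let $q_m=-(\ln h_m)''$. Then $e^xq_m(x)$ is strictly increasing for every $m\ge1$.
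\end{lemma}

\Proof
For $A,B>0$, the substitution $y=\frac12(A+Be^{-\tau})e^u$ gives
$$
 \int_\R e^{-A\cosh u-B\cosh(\tau-u)}\,du
 =\int_0^\infty\exp\Big(-y-\frac{A^2+B^2+2AB\cosh\tau}{4y}\Big)\frac{dy}y.
$$
Hence positive mixtures of the functions $e^{-C\cosh\tau}$, $C>0$, are closed under convolution in $\tau$. Writing the integration variables of the two factors as $z_j\pm\tau_j$, we have
$$
 h_m(x+\tau)h_m(x-\tau)=2^{m-1}\int_{\sum z_j=x}\int_{\sum\tau_j=\tau}\ \prod_{j=1}^m\exp(-2e^{z_j}\cosh\tau_j),
$$
with no integration if $m=1$. For fixed $x$, this is therefore such a mixture. So its logarithm is a convex, strictly decreasing function of $\xi=\cosh\tau-1\ge0$.

Write $q=q_m$. As $\tau^2=2\xi-\xi^2/3+O(\xi^3)$, this logarithm equals
$$
 2\ln h_m(x)-2q(x)\,\xi+\tfrac13\big(q(x)-q''(x)\big)\xi^2+O(\xi^3).
$$
It follows that $q>0$ and $q''\le q$ on $\R$.

Thus $p=q+q'$ satisfies $p'\le p$. If $p(x_0)<0$, then $q'(x)<p(x)\le p(x_0)e^{x-x_0}$ for $x\ge x_0$, which contradicts $q>0$. Hence $(e^xq)'=e^xp\ge0$. The function $e^xq$ is not constant, since otherwise $\ln h_m$ would be $-Ce^{-x}$ plus an affine function, contrary to its decay. Being analytic, it is strictly increasing. $\square$

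\medskip
We compare densities by counting sign changes, following Karlin and Novikoff \cite{KN}. Let $\mathcal K$ be the class of smooth functions $\varphi$ on $\R$ for which $e^{-z}\varphi''(z)$ is strictly increasing.

\begin{lemma}\label{cut}
Let $f,g$ be positive densities with $\ln(f/g)\in\mathcal K$. Suppose that each of $z$ and $e^z$ has the same finite integral under $f$ and $g$. Then $\int\varphi f>\int\varphi g$ for every $\varphi\in\mathcal K$ that is integrable under both.
\end{lemma}

\Proof
The second derivative of a member of $\mathcal K$ has at most one zero, where it passes from negative to positive. By Rolle's theorem, the member itself has at most three zeros. If it has three, then they are simple and its signs are $-,+,-,+$.

The difference $f-g$ is orthogonal to $1,z,e^z$. If it had at most two sign changes, some linear combination of these functions would have the same signs, which is impossible. So $f-g$ has exactly three zeros, and signs $-,+,-,+$.

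A nonzero combination of $1,z,e^z$ has at most two zeros, so some combination $\pi$ agrees with $\varphi$ at these three points. Then $\varphi-\pi\in\mathcal K$ has the same signs as $f-g$, and $\int\varphi(f-g)=\int(\varphi-\pi)(f-g)>0$. $\square$

\medskip\noindent
\textbf{Proof of Proposition~\ref{compare}.}
All expectations are conditional on $\zeta$. For $s>0$, let $\alpha_s=\psi^{-1}(\zeta-\ln s)$ and $Y_s\sim\mathrm{Gamma}(\alpha_s)$. The density of $\ln(sY_s)$ is $g_s(z)\propto\exp(\alpha_sz-e^z/s)$, and
\begin{equation}\label{gs}
 \int zg_s=\zeta,\qquad
 \int e^zg_s=s\alpha_s=e^{\zeta+\delta(\alpha_s)},\qquad
 \int(z-\zeta)e^zg_s=s.
\end{equation}
Thus $s\alpha_s$ increases strictly from $e^\zeta$ to $\infty$ as $s$ runs over $(0,\infty)$.

If $m=1$, then $X_1=e^\zeta$, so (\ref{c1}) holds, and (\ref{c2}) is Jensen's inequality for $z\mapsto\ln(e^z+y)$.

Let $m\ge2$ and $Z_j=\ln X_j$. The conditional density of $(Z_1,\dots,Z_m)$ on the hyperplane $\sum_jz_j=m\zeta$ is proportional to $\exp(-\sum_je^{z_j})$. It is symmetric, so $\E Z_1=\zeta$, and it decays faster than any exponential. The integral of $(\partial_1-\partial_2)[(z_1-\zeta)\exp(-\sum_je^{z_j})]$ over the hyperplane is zero, whence
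$$
 \E[(Z_1-\zeta)(X_1-X_2)]=1.
$$
By symmetry and $\sum_j(Z_j-\zeta)=0$, we also have $\E[(Z_1-\zeta)X_2]=-\frac1{m-1}\E[(Z_1-\zeta)X_1]$. Therefore
\begin{equation}\label{cov}
 \E[(Z_1-\zeta)X_1]=\frac{m-1}m.
\end{equation}
This identity is the source of the constant in Theorem~\ref{main}.

The density of $Z_1$ is $f(z)=\exp(-e^z)\,h_{m-1}(m\zeta-z)/h_m(m\zeta)$. Since $\E X_1>e^\zeta$, we can choose $s$ with $s\alpha_s=\E X_1$. Then $z$ and $e^z$ have the same integrals under $f$ and $g_s$. Moreover,
$$
 e^{-z}\Big(\ln\frac f{g_s}\Big)''(z)=\frac1s-1-e^{-z}q_{m-1}(m\zeta-z)
$$
is strictly increasing by Lemma~\ref{hcm}. So Lemma~\ref{cut} applies, and we use it twice.

For $\varphi(z)=(z-\zeta)e^z$, we have $e^{-z}\varphi''=z-\zeta+2$. By (\ref{gs}) and (\ref{cov}), the lemma gives $s<(m-1)/m\le\sigma$. Hence $\E X_1=s\alpha_s<\sigma\alpha_\sigma$, which is (\ref{c1}).

For $\varphi(z)=-\ln(e^z+y)$, we have $e^{-z}\varphi''=-y/(e^z+y)^2$, and the lemma gives
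$$
 \E\ln(X_1+y)<\int\ln(e^z+y)\,g_s(z)\,dz.
$$
It remains to replace $g_s$ by $g_\sigma$. Since $\sigma>s$, the function $\ln(g_\sigma/g_s)$ is strictly convex. As $g_\sigma-g_s$ is orthogonal to $1$ and $z$, it has exactly two zeros, and signs $+,-,+$. The convex function $\ln(e^z+y)$, minus its secant through these two points, has the same signs. So $\int\ln(e^z+y)(g_\sigma-g_s)\ge0$, and (\ref{c2}) follows. $\square$

\subsection*{C. Proofs of Proposition~\ref{env} and Theorem~\ref{mom}}

The decomposition by scales used below is of the kind familiar from power counting for Feynman integrals \cite{Weinberg}. A minimum over cuts also governs the moments of exit times in Dirichlet environments, see Tournier \cite{Tournier}.

The positive constants $c,C$ may depend on the graph, $\theta$, $M$ and $r$ only. For $e=\{u,u'\}$, let $y_{u,e}=\ln(w_{u,e}/w_{u',e})=-y_{u',e}$. The density of this variable is $w_{u,e}^{\theta_u}w_{u',e}^{\theta_{u'}}/B(\theta_u,\theta_{u'})$.

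\medskip\noindent
\textbf{Proof of Proposition~\ref{env}.}
Let $x\in\mathcal A_M$ and $\gamma_{u,e}=x(e)w_{u,e}/x_u$. Then
$$
 D_e(x)=\sum_{u\in e}x_u(\gamma_{u,e}-1-\ln\gamma_{u,e}).
$$
Both terms are nonnegative, so each is at most $M$. Using $\ln\gamma\le\gamma/2$, we get
\begin{equation}\label{small}
 x(e)\,w_{u,e}\le2(M+x_u).
\end{equation}
If $x_u\ge1$, we also get $|\ln\gamma_{u,e}|\le Cx_u^{-1/2}$. Hence, when $x_u,x_{u'}\ge1$,
\begin{equation}\label{rigid}
 |y_{u,e}-\ln x_u+\ln x_{u'}|\le C\min\{x_u,x_{u'}\}^{-1/2}.
\end{equation}

Define the type of $x$ as the vector $k$ with $k_u=\max\{0,\lfloor\log_2x_u\rfloor\}$. Fix $k$, and let $P_k$ be the probability that $\mathcal A_M$ contains a point of type $k$. This event restricts the data in two ways.

First, for $e=\{u,u'\}$ with $k_u\le k_{u'}$, put $k_e=k_u$ and $p_e=2^{-\theta_u(k_{u'}-k_u)}$. By (\ref{small}), $w_{u,e}\le C2^{k_u-k_{u'}}$; this is trivial if $k_u=k_{u'}$. This restriction has probability at most $Cp_e$, and where it holds, the density of $y_{u,e}$ is at most $Cp_e$.

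Second, take a spanning tree $T$ that maximizes $\sum_{e\in T}k_e$. For $e\notin T$, every edge $e'$ on the path of $T$ joining the ends of $e$ has $k_{e'}\ge k_e$. If $k_e\ge1$, we sum (\ref{rigid}) around this cycle. It follows that $y_{u,e}$ lies in an interval of length $C2^{-k_e/2}$, determined by the data on $T$.

Conditioning on the data on $T$ and using independence, we obtain
$$
 P_k\le C\prod_{e\in\Ed}p_e\prod_{e\notin T}2^{-k_e/2}.
$$
Let $V_j=\{u:k_u\ge j\}$ for $1\le j\le k^*=\max_uk_u$. An edge $\{u,u'\}$ has exactly one end in $V_j$ for $|k_u-k_{u'}|$ values of $j$. The edges of $T$ inside $V_j$ form a maximal forest there, so exactly $\rho(V_j)$ edges $e\notin T$ have $k_e\ge j$. Consequently,
$$
 P_k\le C\,2^{-\sum_{j=1}^{k^*}\kappa(V_j)}.
$$
Let $\varepsilon=\min\{\kappa_v-r,\ \min_S\kappa(S)\}>0$. Since $v\in V_j$ for $j\le k_v$, we have $\sum_j\kappa(V_j)\ge rk_v+\varepsilon k^*$. So the $r$th moment in question is at most
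$$
 \sum_k2^{r(k_v+1)}P_k\le C\sum_k2^{-\varepsilon k^*}<\infty.\qquad\square
$$

\noindent
\textbf{Proof of Theorem~\ref{mom}.}
For $r<\kappa_v$, use (\ref{inA}) and Proposition~\ref{env}. For the converse, it suffices to show that for every connected $S\ni v$ and all large $\lambda$,
\begin{equation}\label{tail}
 \P(\hat\theta_v\ge c\lambda)\ge c\lambda^{-\kappa(S)}.
\end{equation}
Call an edge inner, crossing or outer if it has two, one or no ends in $S$. Fix a spanning tree of $S$, and define $z\in\R^S$ by $z_v=0$ and $z_u-z_{u'}=y_{u,e}$ on its edges. Consider the following event:
\begin{itemize}
\item $|y_{u,e}|\le1$ on the edges of the tree;
\item $\xi_{u,e}:=y_{u,e}-z_u+z_{u'}$ satisfies $|\xi_{u,e}|\le\lambda^{-1/2}$ on all inner edges;
\item $1/\lambda\le w_{u',e}\le2/\lambda$ on each crossing edge, where $u'\notin S$;
\item both weights are at least $1/3$ on each outer edge.
\end{itemize}
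The second condition restricts only the $\rho(S)$ inner edges outside the tree, so the event has probability at least $c\lambda^{-\kappa(S)}$. On it, we construct a point $x'$ with $F(x')\le t$.

For inner edges, let $c_e=1/(\exp(-z_u)+\exp(-z_{u'}))$. Let $\beta\in\R^S$, with $\beta_v=0$, minimize $\sum_{e\text{ inner}}c_e(\xi_{u,e}-\beta_u+\beta_{u'})^2$. The $c_e$ lie between two positive constants and $S$ is connected, so $\beta=O(\lambda^{-1/2})$. Put $x_u=\exp(z_u+\beta_u)\in[c,C]$. Expanding $y\mapsto-\ln(1+\exp(-y))$ around $z_u-z_{u'}$ gives
$$
 \ln w_{u,e}-\ln\frac{x_u}{x(e)}=\exp(-z_u)\,c_e\,(\xi_{u,e}-\beta_u+\beta_{u'})+O(1/\lambda).
$$
By the normal equations for $\beta$, the linear terms sum to zero at each $u\in S$. Hence
\begin{equation}\label{inner}
 \sum_{\text{inner }e\ni u}\Big[\ln\frac{x_u}{x(e)}-\frac C\lambda\Big]\le\sum_{\text{inner }e\ni u}\ln w_{u,e}.
\end{equation}

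Now set $x'_u=\varepsilon^2\lambda x_u$ for $u\in S$, and $x'_u=\varepsilon$ otherwise. We first fix a sufficiently small $\varepsilon>0$, and then take $\lambda$ large. By (\ref{delta}), the terms $\psi(x'_u)-\psi(x'(e))$ of $F_u(x')$, where $e=\{u,u'\}$, are bounded as follows.
\begin{itemize}
\item On an inner edge, the term is at most
$$
 \ln\frac{x_u}{x(e)}-\frac1{2\varepsilon^2\lambda}\Big(\frac1{x_u}-\frac1{x(e)}\Big)\le\ln\frac{x_u}{x(e)}-\frac C\lambda.
$$
\item On a crossing edge with $u\in S$, it is at most $-\ln\big(1+\frac1{\varepsilon\lambda x_u}\big)\le\ln(1-2/\lambda)\le\ln w_{u,e}$.
\item On a crossing edge with $u\notin S$, it equals $\psi(\varepsilon)-\ln(\varepsilon^2\lambda x_{u'})+o(1)$. This is at most $-\ln\lambda\le\ln w_{u,e}$, because $\psi(\varepsilon)-2\ln\varepsilon\to-\infty$ as $\varepsilon\to0$.
\item On an outer edge, it equals $\psi(\varepsilon)-\psi(2\varepsilon)\le-\ln3\le\ln w_{u,e}$.
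\end{itemize}
Summing and using (\ref{inner}), we get $F(x')\le t=F(\hat\theta)$. By Proposition~\ref{convex}(i), $\hat\theta_v\ge x'_v=\varepsilon^2\lambda$. This proves (\ref{tail}), and so $\E\hat\theta_v^{\,r}=\infty$ for $r\ge\kappa_v$. $\square$

\end{document}
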